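# Braided drifters and multimodality in Bayesian data assimilation for fluid mechanics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of Navier–Stokes flows on the two-dimensional torus that explain the positions of two or more passive drifters, recorded in the plane at finitely many times. Suppose first that the forcing is known and has finitely many Fourier modes; it may be zero. We show that a change of the initial condition alone can make the drifters perform any closed collision-free motion in an arbitrarily short time, after which a given smooth flow resumes. This holds to any accuracy, and all observed positions are reproduced exactly. The exact fits to data from a smooth flow therefore form infinitely many connected components.

For the Gaussian priors of Cotter, Dashti, Robinson and Stuart, and for every data set, the number of local minimizers of the 4DVAR functional tends to infinity as the noise level $\sigma$ tends to zero. If prior draws of the initial condition lie in $H^1$, the Poincaré constant of the posterior grows faster than $e^{C/\sigma^2}$ for every $C$.

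When the forcing is also unknown, with a nondegenerate Ornstein–Uhlenbeck prior, no limit is needed. Below a noise threshold that does not depend on the data there are infinitely many local minimizers and, under the same regularity condition, the posterior satisfies no Poincaré inequality. The results hold for every viscosity and every observation window.

## 1. Introduction

Much of what is known about ocean currents comes from instruments that drift with the water and report their positions from time to time. Combining these reports with the equations of motion is called Lagrangian data assimilation. Cotter, Dashti, Robinson and Stuart [8] formulated it, for the Navier–Stokes equations on the two-dimensional torus, as a Bayesian inverse problem for a function $\theta$. This function is the initial condition or, when model error is allowed, the initial condition together with the forcing.

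The observation operator $\mathcal G(\theta)$ lists the positions of $J$ drifters at $K$ times, as points of the plane rather than modulo the periods. The data $y$ are $\mathcal G(\theta)$ plus Gaussian noise of covariance $\sigma^2\mathrm{Id}$. A Gaussian prior $\mu_0$, with mean $\theta_b$ and Cameron–Martin space $E$, gives the posterior measure and the variational (4DVAR) functional

$$\frac{d\mu_\sigma}{d\mu_0}(\theta)=\frac1{Z}\exp\Big(-\frac{|y-\mathcal G(\theta)|^2}{2\sigma^2}\Big),\qquad I_\sigma(\theta)=\frac12\|\theta-\theta_b\|_E^2+\frac{|y-\mathcal G(\theta)|^2}{2\sigma^2}.\tag{1.1}$$

It is proved in [8] that $\mu_\sigma$ depends continuously on $y$ and that $I_\sigma$ attains its minimum. That paper remarks that other local minimizers may appear, especially for long windows or unstable flows, and it introduces model error to regularize such problems.

This analysis leaves one feature of $\mathcal G$ unused. Drifters never collide, so between observations they trace a braid, and the data do not say which one. This suggests three questions: (a) is the set of flows that fit the data connected? (b) how many local minimizers does $I_\sigma$ have? (c) does $\mu_\sigma$ satisfy a Poincaré inequality, and with what constant $C_P(\sigma)$?

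We address them for $J\ge2$ and the priors of [8], in which the initial condition has covariance $\beta A^{-\alpha}$, with $A$ the Stokes operator and $\alpha>1$. The statements about $C_P$ require $\alpha>2$.

* **Known forcing with finitely many Fourier modes.** Data generated by a smooth flow are fitted exactly by flows realizing every braid between the release points and the first observed positions (theorem 3.5). For arbitrary data, the number of local minimizers and $\sigma^2\log C_P(\sigma)$ both tend to infinity as $\sigma\to0$ (theorem 3.6).
* **Model error.** There is $\sigma_0>0$ such that, for all data and all $\sigma\le\sigma_0$, there are infinitely many local minimizers and $C_P(\sigma)=\infty$ (theorem 3.8).

In particular these conclusions hold for data from a fluid at rest, observed over an arbitrarily short window.

Without model error, the difficulty is that the only control is the initial condition. We add to it jets of width $N^{-1}$, speed $N^2$ and lifetime $N^{-2}$. Each slides one line of particles by a prescribed distance and then disappears. Its Reynolds number is of order $N$, so it may amplify disturbances by a factor $e^{cN}$, and we must prove that the surrounding flow survives. With model error, braids are easy to produce. The difficulty is then to show that remote braids carry enough prior mass.

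### 1.1. Literature in Bayesian inverse problems

Secondary minima of 4DVAR on long windows were studied for chaotic models in [19], and non-Gaussian Lagrangian posteriors were computed in [1]. The closest rigorous work we know is that of Cox [9] on quasilinear evolution equations. It gives conditions for uniqueness, and constructs data for which there is a critical point of arbitrarily large Morse index. Our results on local minimizers apply to every data set.

For Eulerian observations that become dense in space, Nickl and Titi [18] prove posterior consistency, and Konen and Nickl [14] prove Gaussian asymptotics. Bandeira, Maillard, Nickl and Wang [2] construct regression models in which free energy barriers defeat local sampling methods. Here the barriers occur in the standard fluid model and have a topological cause.

Two ideas in the abstract part of this paper are classical. One is minimization within a braid class, familiar from the $n$-body problem [16]. The other is the test function for a potential well. For a smooth potential on a compact manifold, Holley, Kusuoka and Stroock [13] showed that the analogue of $\sigma^2\log C_P(\sigma)$ has a finite limit.

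### 1.2. Literature in fluid mechanics

Braids were brought into the study of stirring by Boyland, Aref and Stremler [6], and applied to float data by Thiffeault [21]. Particles can be steered by boundary controls [11], or by body forces that generate shear flows, as in [17]. We use the latter device when there is model error.

Enciso, Lucà and Peralta-Salas [10] use initial data with widely separated frequencies to prescribe vortex reconnections in three dimensions. Benaroya, Enciso and Peralta-Salas [4] prescribe the paths of stagnation points in two dimensions. Theorem 3.5 concerns material particles, and prescribes both their motion and the flow that follows it.

Our estimate for the jet uses a shrinking radius of analyticity, as in the theory of boundary layers and thin vortex layers [7, 20]. The bound on prior mass uses Marchioro's observation [15] that flows in the first Stokes eigenspace are stable at every amplitude.

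### 1.3. Outline of the paper

Section 2 gives abstract conditions for the existence of many local minimizers and for a large Poincaré constant. Section 3 verifies them for drifter data, without and with model error. Appendix 1, section 4, describes elementary motions of the drifters and the stream function equation. Appendix 2, section 5, proves the estimates on the Navier–Stokes equations used in section 3.

## 2. Wells on function space

Let $X$ be a separable Hilbert space. Let $\mu_0$ be a Gaussian measure on $X$ whose Cameron–Martin space $E$ is dense in $X$ and contains the mean $\theta_b$. Then $E$ is compactly embedded in $X$, and nonempty open sets have positive measure [5]. Let $\mathcal G$ map $X$ into a Euclidean space and be Lipschitz on bounded sets. Fix $y$ and write

$$S_R=\{\theta\in X:|y-\mathcal G(\theta)|\le R\}.$$

A *well of level $R$* is a subset of $S_R$ that is both open and closed in $S_R$. A continuous path can leave it only by making the misfit exceed $R$. We use the following conditions in various combinations.

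**Assumption 2.1.** *There is $r>0$ such that, for every $R>r$, there are infinitely many disjoint wells of level $R$, each containing a point of $S_r\cap E$.*

**Assumption 2.2.** *There are $C_0>0$ and, for all large $R$, wells $O_R$ of level $R$ such that:*

*(i) each bounded subset of $X$ is disjoint from $O_R$ for all large $R$;*

*(ii) $O_R\cap S_{R/2}$ contains a point $\theta$ with $\|\theta\|_E\le C_0R$;*

*(iii) $\mu_0(O_R\cap S_{R/2})\ge\exp(-C_0^2R^2)$.*

**Assumption 2.3.** *There is $C$ such that, for $L\ge1$, the Lipschitz constant of $\mathcal G$ on $\{\|\theta\|_X\le L\}$ is at most $\exp(CL^{5/4})$.*

### 2.1. Variational methods

**Theorem 2.4.** *(a) Under assumption 2.1, the number of local minimizers of $I_\sigma$ on $E$ tends to infinity as $\sigma\to0$.*

*(b) Under assumption 2.2(i),(ii), this number is infinite for every $\sigma\le1/(2C_0)$.*

**Proof.** Suppose that a well $O$ of level $R$ contains $\theta\in E$ with

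$$I_\sigma(\theta)<R^2/(2\sigma^2).\tag{2.1}$$

A minimizing sequence for $I_\sigma$ in $O\cap E$ has a subsequence converging weakly in $E$ and strongly in $X$. Since $O$ is closed in $X$, the limit $\bar\theta$ minimizes $I_\sigma$ over $O\cap E$. By (2.1) its misfit is less than $R$, so $O$ contains a neighbourhood of $\bar\theta$. Thus $\bar\theta$ is a local minimizer.

For (a), fix $R=r+1$. Any finite set of points of $S_r\cap E$ satisfies (2.1) once $\sigma$ is small.

For (b), the point in (ii) has

$$I_\sigma(\theta)\le\tfrac12(C_0R+\|\theta_b\|_E)^2+R^2/(8\sigma^2).$$

Since $3/(8\sigma^2)\ge\frac32C_0^2$, this gives (2.1) for all large $R$. By (i), the resulting minimizers form an unbounded set. $\square$

### 2.2. The Poincaré inequality

For a locally Lipschitz $F:X\to\mathbb R$ put

$$|\nabla F|(\theta)=\limsup_{\|h\|_E\to0}\frac{|F(\theta+h)-F(\theta)|}{\|h\|_E}.$$

Let $C_P(\sigma)\in[0,\infty]$ be the best constant in

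$$\operatorname{Var}_{\mu_\sigma}F\le C_P(\sigma)\int|\nabla F|^2\,d\mu_\sigma$$

over bounded, locally Lipschitz $F$. The integral is the Dirichlet form of the preconditioned Langevin dynamics [12], so $1/C_P$ plays the role of its spectral gap.

**Theorem 2.5.** *Let assumption 2.3 hold.*

*(a) Under assumption 2.1, $\sigma^2\log C_P(\sigma)\to\infty$ as $\sigma\to0$.*

*(b) Under assumption 2.2(i),(iii), $C_P(\sigma)=\infty$ for every $\sigma\le1/(2C_0)$.*

**Proof.** For a well $O$ of level $R>2$, set

$$F=\mathbf 1_O\cdot\min\{1,(R-1-|y-\mathcal G|)_+\}.$$

The first factor is locally constant where the misfit is less than $R$, and the second vanishes where it exceeds $R-1$. Hence $F$ is locally Lipschitz. Its slope vanishes where the misfit is less than $R-2$, and is everywhere at most $C\exp(C(1+\|\theta\|_X)^{5/4})$. By Fernique's theorem [5],

$$\int|\nabla F|^2d\mu_\sigma\le CZ^{-1}e^{-(R-2)^2/(2\sigma^2)}.$$

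Also $\operatorname{Var}F\ge\frac12\min\{\mu_\sigma(F=1),\mu_\sigma(F=0)\}$. So, with $c>0$ independent of $O$, $R$ and $\sigma$,

$$C_P(\sigma)\ge c\,e^{(R-2)^2/(2\sigma^2)}\,Z\min\{\mu_\sigma(O\cap S_{R-2}),\ \mu_\sigma(X\setminus O)\}.\tag{2.2}$$

For (a), fix $R>r+3$ and take two of the disjoint wells, one of them being $O$. Each contains a nonempty open subset of $X$ lying in $S_{r+1}$. Hence $Z$ times the minimum in (2.2) is at least $c(R)e^{-(r+1)^2/(2\sigma^2)}$, and

$$\liminf_{\sigma\to0}2\sigma^2\log C_P(\sigma)\ge(R-2)^2-(r+1)^2.$$

Now let $R\to\infty$.

For (b), take $O=O_R$. By (i), $\mu_\sigma(O_R)\to0$, so for large $R$ the minimum in (2.2) is its first entry. By (iii),

$$C_P(\sigma)\ge c\exp\Big(\frac{(R-2)^2}{2\sigma^2}-\frac{R^2}{8\sigma^2}-C_0^2R^2\Big),$$

which tends to infinity with $R$. $\square$

## 3. Lagrangian data assimilation

Rescaling space and time preserves all our hypotheses, so we take $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ and unit viscosity. Let $H$ be the space of square integrable, divergence-free fields of mean zero. Write $H^s$ for the corresponding Sobolev spaces, with norms $\|u\|_s=\|A^{s/2}u\|$, and put $\mathcal H^s=L^2(0,T;H^s)$. Let $\mathcal P_M\subset H$ consist of the fields with wave numbers at most $M$, and let $\mathcal P=\bigcup_M\mathcal P_M$. The Navier–Stokes equations are

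$$\frac{du}{dt}+Au+B(u,u)=f,\qquad u(0)=u_0,\tag{3.1}$$

where $B(u,v)$ is the Leray projection of $u\cdot\nabla v$.

There are $J\ge2$ drifters, with configuration space

$$\mathcal C=\{(z_1,\dots,z_J)\in(\mathbb R^2)^J:\ z_i-z_j\notin2\pi\mathbb Z^2\text{ for }i\ne j\}.$$

They are released at a known $a\in\mathcal C$ and obey $\dot z_j=u(z_j,t)$. We write $z(t)$, or $z(t;u_0,a)$, for their configuration. Given $0<t_1<\dots<t_K\le T$, the observation operator is $\mathcal G=(z(t_k))_{k=1}^K$.

We use the following results of [8], valid for $0<s\le1$.

* If $(u_0,f)\in H^s\times\mathcal H^s$ then $\int_0^T\|\nabla u\|_{L^\infty}dt<\infty$, so $z(t)\in\mathcal C$ for all $t$ (lemma 5.2 there).
* The map $(u_0,f)\mapsto z\in C([0,T];\mathbb R^{2J})$ is Lipschitz on bounded subsets of $H^s\times\mathcal H^s$, and $\mathcal G$ is differentiable in $u_0\in H^s$ (lemmas 3.6, 3.7 and 3.13, and their proofs).
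* For spatially smooth $f$ and $0<p<2$, we have $\|u(t)\|_p\le Ct^{-p/2}$ uniformly for $u_0$ in bounded subsets of $H$. The map $u_0\mapsto u(t)$ is locally Lipschitz from $H$ to $H^p$, uniformly for $t$ away from zero (lemmas 5.3 and 5.5).

Our wells are defined by winding numbers. The relative position $\zeta=z_1-z_2$ avoids $2\pi\mathbb Z^2$. Close the curve $\zeta|_{[0,t_1]}$ by the segment from $\zeta(t_1)$ to $\zeta(0)$, and let $\kappa_n$ be its winding number about $n\in2\pi\mathbb Z^2$.

**Lemma 3.1.** *If $|n|>\sqrt2(|a|+|y|+R)$, then $\kappa_n$ is defined and locally constant on $S_R$.*

**Proof.** On $S_R$ both ends of the closing segment have modulus less than $|n|$. The closed curve therefore avoids $n$, and it depends continuously on the unknown. $\square$

To apply Fernique's theorem we need a quantitative Lipschitz bound. It is proved in section 5.4.

**Lemma 3.2.** *Let $0<s<1$ and $L\ge1$. On the ball of radius $L$ in $H^1\times\mathcal H^s$, the map*

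$$(u_0,f)\mapsto(u,z)\in C([0,T];H^1\times\mathbb R^{2J})$$

*has Lipschitz constant at most $\exp(CL^{5/4})$, where $C=C(s,T,J)$.*

### 3.1. Data assimilation without model error

In this subsection $f\in C([0,T];\mathcal P_M)$ is known, for some $M$, and the unknown is $u_0$.

Let $\gamma:[-1,0]\to\mathcal C$ be a continuous path from $a$ to $b$, and let $0<\varepsilon<t_1$. Let $u$ and $v$ solve (3.1) with initial conditions $u_0$ and $v_0$. Define $\Gamma:[-1,T]\to\mathcal C$ to be $\gamma$ followed by $z(\cdot\,;u_0,b)$. We say that $v_0$ *inserts $\gamma$ before $u_0$ with accuracy $\varepsilon$* if:

1. $\|v(t)-u(t)\|_{L^\infty}<\varepsilon$ for $\varepsilon\le t\le T$;
2. there is a continuous nondecreasing surjection $\varsigma:[0,T]\to[-1,T]$, with $\varsigma(t)=t$ for $t\ge\varepsilon$, such that $|z(t;v_0,a)-\Gamma(\varsigma(t))|<\varepsilon$ for all $t$.

The next lemma is the main construction, proved in sections 5.1 and 5.2. The one after it is proved in section 5.3.

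**Lemma 3.3.** *Let $\gamma$ and $\varepsilon$ be as above, and let $\mathcal K$ be a bounded subset of some $\mathcal P_{M'}$. There is $h\in\mathcal P$ such that, for every $u_0\in\mathcal K$, the field $u_0+h$ inserts $\gamma$ before $u_0$ with accuracy $\varepsilon$.*

**Lemma 3.4.** *For $b\in\mathcal C$ let $\mathcal G_b(u_0)=(z(t_k;u_0,b))_{k=1}^K$. At every smooth $u_0$, the derivative $D\mathcal G_b(u_0)$ maps $\mathcal P$ onto $\mathbb R^{2JK}$.*

**Theorem 3.5.** *Let $f\in C([0,T];\mathcal P_M)$, let $u_0\in H$ be smooth, let $\gamma$ be a path in $\mathcal C$ from $a$ to $b$, and let $0<\varepsilon<t_1$. Then some $v_0\in\mathcal P$ inserts $\gamma$ before $u_0$ with accuracy $\varepsilon$ and satisfies*

$$z(t_k;v_0,a)=z(t_k;u_0,b),\qquad k=1,\dots,K.$$

*In particular, let $y=\mathcal G(u_0)$. Every homotopy class of paths in $\mathcal C$ from $a$ to $z(t_1;u_0,a)$ is realized by an element of $\mathcal G^{-1}(y)$, and this set has infinitely many connected components in $H^s$, $0<s\le1$.*

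**Proof.** By lemma 3.4 there is a linear map $\Lambda:\mathbb R^{2JK}\to\mathcal P$ with $D\mathcal G_b(u_0)\Lambda=\mathrm{Id}$. For small $\delta>0$,

$$|\mathcal G_b(u_0+\Lambda p)-\mathcal G_b(u_0)-p|\le\delta/3\qquad\text{when }|p|\le\delta.$$

Replace $u_0+\Lambda p$ by $\tilde u_0+\Lambda p$, with $\tilde u_0\in\mathcal P$ so close to $u_0$ that $\mathcal G_b$ changes by at most $\delta/3$. Apply lemma 3.3 to $\mathcal K=\{\tilde u_0+\Lambda p:|p|\le\delta\}$, with accuracy at most $\min\{\varepsilon/2,\delta/(3K)\}$. Then

$$p\mapsto p-\big[\mathcal G_a(\tilde u_0+\Lambda p+h)-\mathcal G_b(u_0)\big]$$

maps the ball $|p|\le\delta$ continuously into itself. At a Brouwer fixed point, $v_0=\tilde u_0+\Lambda p+h$ matches the positions exactly. It has accuracy $\varepsilon$ relative to $u_0$ if $\delta$ and $\|\tilde u_0-u_0\|_1$ are small enough.

For the last statement take $b=a$, let $\gamma$ range over loops, and take $\varepsilon$ less than the distance from $\Gamma$ to the complement of $\mathcal C$. The homotopy class of $z|_{[0,t_1]}$ is locally constant on $\mathcal G^{-1}(y)$. There are infinitely many classes, since one drifter can circle another any number of times. $\square$

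**Theorem 3.6.** *Let $J\ge2$ and $f\in C([0,T];\mathcal P_M)$. Let $\mu_0=\mathcal N(u_b,\beta A^{-\alpha})$ with $\beta>0$, $\alpha>1$ and $u_b\in H^\alpha$. For every $y\in\mathbb R^{2JK}$, the number of local minimizers of $I_\sigma$ tends to infinity as $\sigma\to0$. If $\alpha>2$, then also $\sigma^2\log C_P(\sigma)\to\infty$.*

**Proof.** Take $X=H^s$ with $0<s<\alpha-1$, choosing $s=1$ if $\alpha>2$. Then $\mu_0(X)=1$ and $E=H^\alpha$. Put $r=|y-\mathcal G(0)|+1$. Given $R>r$, fix $n$ as in lemma 3.1. The sets $\{\theta\in S_R:\kappa_n(\theta)=i\}$, $i\in\mathbb Z$, are disjoint wells.

By moving the first drifter alone, we find a loop $\gamma$ at $a$ along which $\zeta$ winds any prescribed number of times $i$ about $n$. Lemma 3.3, with $\mathcal K=\{0\}$ and $\varepsilon$ small, gives $h\in\mathcal P\cap S_r$ with $\kappa_n(h)=\kappa_n(0)+i$. So assumption 2.1 holds. If $\alpha>2$, lemma 3.2 gives assumption 2.3. Apply theorems 2.4(a) and 2.5(a). $\square$

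### 3.2. Data assimilation with model error

The unknown is now $\theta=(u_0,f)$, with the prior of [8, theorem 3.14]. The law of $u_0$ is as in theorem 3.6. The forcing is an independent stationary Ornstein–Uhlenbeck process, diagonal in the Fourier basis, with positive variance in every mode and with paths in $\mathcal H^s$ for some $s>0$. Its Cameron–Martin space contains $H^1(0,T;\mathcal P_M)$ for every $M$ [8, section 3.3].

We may assume $s<\min\{1,\alpha-1\}$. Take $X=H^1\times\mathcal H^s$ if $\alpha>2$, and $X=H^s\times\mathcal H^s$ otherwise. For $R$ so large that $2R\ge\sqrt2(|a|+|y|+R)$, define

$$O_R=\{\theta\in S_R:\ \kappa_n(\theta)\ne0\text{ for some }|n|>2R\}.$$

Trajectories are bounded on bounded subsets of $X$, so on such a set only finitely many $\kappa_n$ can be nonzero. By lemma 3.1, $O_R$ is a well, and assumption 2.2(i) holds.

The next lemma, proved in section 5.5, says that these wells can be reached at linear cost in spite of a disturbance of fixed size.

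**Lemma 3.7.** *There are $\delta,C_1>0$ and a finite-dimensional subspace $E_0\subset E$, all independent of $y$, with the following property for all large $R$. For every $\xi\in H^1\times\mathcal H^s$ of norm at most $\delta$, there is $h\in E_0$ with $\|h\|_E\le C_1R$ and $\xi+h\in O_R\cap S_{R/4}$.*

**Theorem 3.8.** *Let $J\ge2$ and let $\mu_0$ be the prior just described, with $\alpha>1$. There is $\sigma_0>0$ such that, for every $y\in\mathbb R^{2JK}$ and every $\sigma\le\sigma_0$, the functional $I_\sigma$ has infinitely many local minimizers. If $\alpha>2$, then also $C_P(\sigma)=\infty$.*

**Proof.** Put $C_0=2C_1$ and $\sigma_0=1/(2C_0)$. Lemma 3.7 with $\xi=0$ gives assumption 2.2(ii), and theorem 2.4(b) gives the first claim.

Let $\alpha>2$. By lemma 3.2 and theorem 2.5(b), it remains to verify assumption 2.2(iii). Choose a net $\mathcal N_R$ in the ball $\{h\in E_0:\|h\|_E\le C_1R\}$ with mesh $\exp(-C'R^{5/4})$. Since $\dim E_0$ is fixed, we can arrange that $|\mathcal N_R|\le\exp(C''R^{5/4})$.

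Given $\|\xi\|_X\le\delta$, take $h$ from lemma 3.7 and a nearest $h'\in\mathcal N_R$. If $C'$ is large, lemma 3.2 shows that the segment from $\xi+h$ to $\xi+h'$ lies in $S_{R/2}$. Being connected, it lies in $O:=O_R\cap S_{R/2}$. Thus the translates $O-h'$ cover the ball of radius $\delta$, and one of them has prior measure at least $c\exp(-C''R^{5/4})$, with $c>0$ independent of $R$.

The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mu_0(O-h')^2\le\mu_0(O)\exp(\|h'\|_E^2)$. Hence, for large $R$,

$$\mu_0(O)\ge c^2\exp(-2C''R^{5/4}-C_1^2R^2)\ge\exp(-C_0^2R^2).\qquad\square$$

**Remark 3.9.** For Eulerian data with model error, no well separates two smooth flows. Every smooth $H$-valued field solves (3.1) for some forcing, and the misfit is a convex function of that field.

## 4. Appendix 1: Mathematical setting

### 4.1. Slides

A *horizontal slide* of length $d$ at height $c$ moves by $(d,0)$, at constant speed, all drifters whose second coordinate equals $c$ modulo $2\pi$. The other drifters stay fixed. Vertical slides are defined in the same way. A slide is a path in $\mathcal C$, and its reverse is again a slide.

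**Lemma 4.1.** *Every path in $\mathcal C$ is a uniform limit of finite concatenations of slides with the same endpoints.*

**Proof.** Call a configuration generic if the first coordinates of the drifters are distinct modulo $2\pi$, and so are the second coordinates. Any configuration can be made generic by arbitrarily short slides: slide the occupied horizontal lines to separate the first coordinates, then slide each drifter vertically. Do this at both endpoints of the path.

Subdivide the path finely. Near the interior subdivision points choose generic configurations, so that consecutive configurations have no coordinate value in common modulo $2\pi$. Pass from each to the next by changing one coordinate at a time. Every such move starts at a generic configuration, so it is a slide. $\square$

### 4.2. The stream function

Write $u=\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$ and $f=\nabla^\perp g$. Taking the curl shows that, up to a function of time, (3.1) is equivalent to

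$$\partial_t\psi=\Delta\psi+Q(\psi,\psi)+g,\tag{4.1}$$

where

$$Q(\psi,\phi)=\mathcal R_1(\partial_1\psi\,\partial_1\phi-\partial_2\psi\,\partial_2\phi)+\tfrac12\mathcal R_2(\partial_1\psi\,\partial_2\phi+\partial_2\psi\,\partial_1\phi),$$

$\mathcal R_1=\partial_1\partial_2\Delta^{-1}$ and $\mathcal R_2=1-2\partial_1^2\Delta^{-1}$. Note that

$$2\mathcal R_1\partial_2=(1+\mathcal R_2)\partial_1.\tag{4.2}$$

We expand in $x_1$ only, writing $\phi=\sum_k\phi_k(x_2)e^{ikx_1}$. On the mode $k=0$ we have $\mathcal R_1=0$ and $\mathcal R_2=1$. On a mode $k\ne0$, $-\Delta^{-1}$ is convolution in $x_2$ with

$$G_k(x_2)=\frac{\cosh k(\pi-|x_2|)}{2k\sinh k\pi},\qquad|x_2|\le\pi.$$

This kernel is positive with integral $k^{-2}$. It satisfies $G_k\le|k|^{-1}$, $|G_k'|\le\frac12$ and $\|G_k'\|_{L^1}\le|k|^{-1}$. Hence, on the mode $k$,

$$\begin{aligned}\|\mathcal R_1h\|_\infty&\le\min\{\|h\|_\infty,\tfrac12|k|\,\|h\|_{L^1}\},&\qquad\|\partial_2\mathcal R_1h\|_\infty&\le2|k|\,\|h\|_\infty,\\ \|(\mathcal R_2-1)h\|_\infty&\le2|k|\,\|h\|_{L^1},&\qquad\|\mathcal R_2h\|_\infty&\le3\|h\|_\infty.\end{aligned}\tag{4.3}$$

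## 5. Appendix 2: Estimates on solutions of the Navier–Stokes equations

### 5.1. A thin jet

Fix $c,d\in\mathbb R$. Let $\chi\ge0$ be smooth, even and supported in $1\le|\xi|\le2$, with $\int\chi(\xi)\xi^{-2}d\xi=1$. Define

$$U(x_2,t)=dN\sum_{l\in\mathbb Z}\chi(l/N)e^{-l^2t}e^{il(x_2-c)},\qquad\tau=N^{-3/2},\qquad\omega(t)=e^{-N^2t/4}.$$

Then $U$ is a real trigonometric polynomial of mean zero that solves the heat equation. The Schwartz seminorms of $\chi(\xi)e^{-s\xi^2}$ are $O(e^{-s/2})$. So Poisson summation gives, with $U'=\partial_2U$ and distance measured on the circle,

$$|U|+N^{-1}|U'|\le\frac{CN^2\omega(t)^2}{(1+N\operatorname{dist}(x_2,c))^2}.\tag{5.1}$$

Also $U(c,t)$ has constant sign, and by a Riemann sum

$$\int_0^\tau U(c,t)\,dt\to d\qquad(N\to\infty).\tag{5.2}$$

**Lemma 5.1.** *Let $f\in C([0,T];\mathcal P_M)$ and let $\mathcal K\subset\mathcal P_M$ be bounded. For $u_0\in\mathcal K$, let $v$ solve (3.1) with initial condition $u_0+(U(\cdot,0),0)$. There is $C$ such that, for all large $N$ and all $u_0\in\mathcal K$,*

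$$|v_1-U|\le CN,\qquad|v_2|\le C\qquad\text{on }\mathbb T^2\times[0,\tau],$$

*and $\|v(\tau)\|\le C$, $\|v(\tau)-u_0\|_{-1}\le C/N$.*

**Proof.** Constants are independent of $N$ and of $u_0\in\mathcal K$. Write $\langle k\rangle=1+|k|$.

*Step 1: an approximate solution.* Let $u_0=\nabla^\perp\psi^0$ and $U=\partial_2\Psi$, with $\psi^0$ and $\Psi(x_2,t)$ of mean zero. The background flow bends the jet. To account for this, set

$$\eta(x_1)=\partial_1\psi^0(x_1,c),\qquad\psi^a=\psi^0+t\,\eta(x_1)U(x_2,t).$$

Only modes $|k|\le M$ occur in $\psi^a$. By (5.1),

$$\|\psi_k^a\|_\infty+\|\partial_2\psi^a_k\|_{L^1}\le C,\qquad\|\partial_2\psi_k^a\|_\infty\le C(1+N\omega).\tag{5.3}$$

We seek $\psi=\Psi+\psi^a+\phi$ with $\phi(0)=0$. Since $Q(\Psi,\Psi)=0$, equation (4.1) becomes

$$(\partial_t-\Delta)\phi=\mathcal L\phi+2Q(\psi^a,\phi)+Q(\phi,\phi)+F^0.\tag{5.4}$$

Here $\mathcal L\phi=2Q(\Psi,\phi)$, which by (4.2) has the two forms

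$$\mathcal L\phi=\mathcal R_2(U\partial_1\phi)-2\mathcal R_1(U\partial_2\phi)=-U\partial_1\phi+2\mathcal R_1(U'\phi).\tag{5.5}$$

The second form and (4.2) give the cancellation $\mathcal L(\eta U)=\frac12(\mathcal R_2-1)(\eta'U^2)$. Using the first form for $\mathcal L\psi^0$, we find that the residual is

$$\begin{aligned}F^0={}&\Delta\psi^0+g+Q(\psi^a,\psi^a)+t\eta''U+(\partial_1\psi^0-\eta)U\\&+(\mathcal R_2-1)\big(U\partial_1\psi^0+\tfrac t2\eta'U^2\big)-2\mathcal R_1(U\partial_2\psi^0).\end{aligned}$$

It has only modes $|k|\le2M$. We have $|\partial_1\psi^0-\eta|\le C\operatorname{dist}(x_2,c)$, and (5.1) gives

$$t\|U\|_\infty+\|\operatorname{dist}(\cdot,c)\,U\|_\infty+\|U\|_{L^1}+t\|U^2\|_{L^1}\le CN\omega.$$

Apply the $L^1$ bounds in (4.3) to the second line of $F^0$ and to the term $\mathcal R_1((\partial_2\psi^a)^2)$ in $Q$. Together with (5.3), this yields

$$\|F_k^0(t)\|_\infty\le C(1+N\omega(t)).\tag{5.6}$$

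*Step 2: the norm.* On the mode $k$ use

$$|h|_k=(N+|k|)\|h\|_\infty+\|h'\|_\infty.$$

The heat semigroup satisfies

$$|e^{t\Delta}h|_k\le|h|_k,\qquad|e^{t\Delta}h|_k\le C(N+t^{-1/2})\|h\|_\infty.\tag{5.7}$$

By (4.3) and the second form in (5.5),

$$|\mathcal Lh|_k\le|k|\,\lambda(t)\,|h|_k,\qquad\lambda=\|U\|_\infty+\|U'\|_{L^1}+5N^{-1}\|U'\|_\infty.$$

The key point is that $\int_0^\infty\lambda\,dt\le C$ by (5.1). Thus the jet amplifies the mode $k$ by at most $e^{C|k|}$, uniformly in $N$.

For $0\le t\le\tau$ define

$$\rho(t)=1-\frac t\tau+2\int_t^\tau\lambda,\qquad W_k(t)=\langle k\rangle^{-2}e^{-\rho(t)|k|}.$$

Then $0\le\rho\le C$, and for $s\le t$,

$$W_k(s)=W_k(t)\exp\Big(-|k|\frac{t-s}\tau-2|k|\int_s^t\lambda\Big).\tag{5.8}$$

Let $\mathcal X$ be the Banach space of real $\phi$, with $\phi_k\in C([0,\tau];C^1)$, for which

$$\|\phi\|_{\mathcal X}=\sup_{k,t}\frac{|\phi_k(t)|_k}{W_k(t)}<\infty.$$

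Write $\mathcal DF(t)=\int_0^te^{(t-s)\Delta}F(s)\,ds$.

*Step 3: estimates in $\mathcal X$.* By (5.7) and (5.8),

$$\|\mathcal D\mathcal L\phi\|_{\mathcal X}\le\|\phi\|_{\mathcal X}\sup_{k,t}\int_0^t|k|\lambda(s)e^{-2|k|\int_s^t\lambda}\,ds\le\tfrac12\|\phi\|_{\mathcal X}.$$

By (5.6) and (5.7),

$$\|\mathcal DF^0\|_{\mathcal X}\le C\sup_{t\le\tau}\int_0^t\big(N+(t-s)^{-1/2}\big)(1+N\omega(s))\,ds\le C_*.$$

Next, suppose that $\|F_k(t)\|_\infty\le\min\{\langle k\rangle,N\}W_k(t)$ for all $k$ and $t$. Then

$$\begin{aligned}\|\mathcal DF\|_{\mathcal X}&\le C\sup_k\min\{\langle k\rangle,N\}\int_0^\tau(N+s^{-1/2})e^{-|k|s/\tau}ds\\&\le C\sup_k\min\{\langle k\rangle,N\}\Big(\frac{N\tau}{\langle k\rangle}+\sqrt{\frac\tau{\langle k\rangle}}\Big)\le CN^{-1/4}.\end{aligned}\tag{5.9}$$

We check that both remaining terms in (5.4) are of this type. Let $\|\phi\|_{\mathcal X},\|\tilde\phi\|_{\mathcal X}\le1$. Then

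$$\|(\partial_2\phi)_k\|_\infty\le W_k,\qquad\|(\partial_1\phi)_k\|_\infty\le\min\{1,|k|/N\}W_k.$$

Since $\sum_jW_jW_{k-j}\le CW_k$, we obtain $\|Q(\phi,\tilde\phi)_k\|_\infty\le CW_k$.

For $Q(\psi^a,\phi)_k$ use (4.3), (5.3) and the bound $W_{k-j}\le CW_k$ for $|j|\le M$. There are three kinds of terms.

* Those containing $\partial_1\psi^a$ are bounded by $CW_k$.
* The term $\mathcal R_2(\partial_2\psi^a\,\partial_1\phi)$ is bounded by $CN\min\{1,\langle k\rangle/N\}W_k$.
* The term $\mathcal R_1(\partial_2\psi^a\,\partial_2\phi)$ is bounded by $C\min\{N,|k|\}W_k$, by the two bounds for $\mathcal R_1$.

So (5.9) gives

$$\|\mathcal DQ(\psi^a,\phi)\|_{\mathcal X}+\|\mathcal DQ(\phi,\tilde\phi)\|_{\mathcal X}\le CN^{-1/4}.$$

*Step 4: conclusion.* For large $N$, the Duhamel form of (5.4) is a contraction of the ball of radius $4C_*$ in $\mathcal X$. Its fixed point satisfies $N|\phi|+|\nabla\phi|\le C$ pointwise. The field $\nabla^\perp(\Psi+\psi^a+\phi)$ is a bounded mild solution of (3.1), so by uniqueness it equals $v$.

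The pointwise bounds now follow from (5.3). At $t=\tau$, both $U$ and $U'$ are smaller than any power of $N^{-1}$. So $v(\tau)-u_0$ equals $\nabla^\perp\phi(\tau)$ up to such an error, which gives the last two bounds. $\square$

### 5.2. Insertion of a path: proof of lemma 3.3

Suppose first that $\gamma$ is a horizontal slide of length $d\ne0$ at height $c$. Enlarge $M$ so that $\mathcal K\subset\mathcal P_M$. We show that $h=(U(\cdot,0),0)$ works for large $N$. All limits below are uniform in $u_0\in\mathcal K$.

By lemma 5.1, the height of each drifter changes by at most $C\tau$ on $[0,\tau]$. Since $\int_0^\tau\|U'\|_\infty dt\le CN$,

$$z_j(t)=a_j+\Big(\int_0^tU(a_{j,2},s)\,ds,\ 0\Big)+O(N\tau),\qquad0\le t\le\tau.$$

Here $N\tau\to0$. For drifters on the sliding line the integral is monotone in $t$, and its final value tends to $d$ by (5.2). For the others it tends to zero by (5.1). Thus, after a monotone change of time, $z|_{[0,\tau]}$ converges to $\gamma$. In particular $z(\tau)\to b$.

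Next, $\|v(t)-u(t)\|_{L^\infty}\to0$ locally uniformly on $(0,T]$. To see this, take any sequence of initial conditions in $\mathcal K$, and pass to a subsequence converging to some $u_0$. By lemma 5.1, $v(\tau)\rightharpoonup u_0$ in $H$. The energy estimate, the Aubin–Lions lemma and uniqueness of weak solutions show that $v(\tau+\cdot)$ converges to the solution starting at $u_0$. Away from time zero the sequence is bounded in $H^{7/4}$ and equicontinuous in $H^{-1}$. The convergence is therefore locally uniform in $H^{3/2}\subset L^\infty$.

We also have $\|v(t)\|_{L^\infty}\le C(t-\tau)^{-3/4}$, so $\int_\tau^T\|v-u\|_{L^\infty}dt\to0$. Since $\nabla u$ is bounded, Gronwall's inequality gives

$$\sup_{\tau\le t\le T}|z(t;u_0+h,a)-z(t;u_0,b)|\to0.$$

Extend the change of time by mapping $[\tau,\varepsilon]$ affinely onto $[0,\varepsilon]$. This proves the lemma for a horizontal slide. Rotation through a right angle gives vertical slides.

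For a concatenation we argue by induction. Let $\gamma$ be a slide $\gamma_1$ followed by $\gamma'$. First choose $h'$ for $\gamma'$ and $\mathcal K$, with accuracy $\varepsilon/2$. The set $\mathcal K+h'$ is again bounded in some $\mathcal P_{M''}$. Choose $h_1$ for $\gamma_1$ and this set, with accuracy $\varepsilon/2$. Composing the changes of time shows that $h=h'+h_1$ works. Lemma 4.1 gives the general case. $\square$

### 5.3. The derivative is onto: proof of lemma 3.4

The derivative in the direction $h$ is $(Z(t_k))_k$, where

$$\frac{dw}{dt}+Aw+B(u,w)+B(w,u)=0,\qquad\dot Z_j=\nabla u(z_j,t)Z_j+w(z_j,t),$$

with $w(0)=h$ and $Z(0)=0$. Since $u$ is smooth in space, $\|B(u,w)+B(w,u)\|_{p-1}\le C\|w\|_p$ for every real $p$. By Duhamel's formula, the propagator of the first equation obeys the usual parabolic bound

$$\|\mathcal U(t,s)\|_{H^p\to H^{p'}}\le C(t-s)^{-(p'-p)/2},\qquad p\le p'.\tag{5.10}$$

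Fix $0\le s<t\le T$, and solve the system with $w(s)=h$ and $Z(s)=0$. By (5.10), the map $h\mapsto(Z(t),w(t))$ is bounded from $H$ to $\mathbb R^{2J}\times H$. We claim that its range is dense.

The time-reversed adjoint equation has the form $\dot w^*+Aw^*=F$ with $\|F\|\le C\|w^*\|_1$. A solution of such an equation that vanishes at one time vanishes at all earlier times [3]. So $\mathcal U(t,s)$ has dense range in $H$. It remains to show that the closure of our range contains $\mathbb R^{2J}\times\{0\}$.

Fix $j$ and $e\in\mathbb R^2$. Let $P_k$ be the orthogonal projection onto $k^\perp$, and take

$$h_n(x)=\sum_{k\in\mathbb Z^2\setminus\{0\}}\chi(|k|/n)\,(P_ke)\exp\big(ik\cdot(x-z_j(s))\big),\qquad\bar w_n(r)=e^{-(r-s)A}h_n.$$

Then $\|\bar w_n(r)\|_p\le Cn^{1+p}e^{-n^2(r-s)}$. In particular $\|h_n\|_{-2}\to0$, so $w_n(t)\to0$ in $H$. By (5.10) with $p=-\frac12$ and $p'=\frac54$,

$$\int_s^t\|w_n-\bar w_n\|_{L^\infty}dr\le C\int_s^t\|\bar w_n\|_{1/2}\,dr\le Cn^{-1/2}.$$

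Let $M_i(t,r)$ be the fundamental matrix of $\nabla u(z_i(r),r)$. Then

$$Z_i(t)=\int_s^tM_i(t,r)\bar w_n(z_i(r),r)\,dr+o(1).$$

Since $n|\bar w_n|+|\nabla\bar w_n|\le Cn^3e^{-n^2(r-s)}$, freezing $M_i$ and $z_i$ at $r=s$ costs $O(1/n)$. Hence

$$Z_i(t)=M_i(t,s)(A^{-1}h_n)(z_i(s))+o(1).$$

By Poisson summation, $(A^{-1}h_n)(z_i(s))$ tends to $0$ if $i\ne j$, and to $\big(\pi\int_0^\infty\chi(\xi)\xi^{-1}d\xi\big)e$ if $i=j$. As $M_j(t,s)$ is invertible, the claim follows.

Finally, $(Z(t_{k+1}),w(t_{k+1}))$ is a linear function of $Z(t_k)$ plus the image of $w(t_k)$ under a bounded map with dense range. By induction on $k$, the vectors $(Z(t_1),\dots,Z(t_k),w(t_k))$ obtained from $h\in\mathcal P$ are dense in $\mathbb R^{2Jk}\times H$. A dense subspace of $\mathbb R^{2JK}$ is the whole space. $\square$

### 5.4. Lipschitz continuity: proof of lemma 3.2

On the torus $(B(u,u),Au)=0$, so

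$$\sup_t\|u\|_1^2+\int_0^T\|u\|_2^2\,dt\le CL^2.$$

By interpolation, $\|B(u,u)\|_s\le C\|u\|_{2-s}\|u\|_{1+s}\le C\|u\|_1\|u\|_2$. Therefore

$$\frac d{dt}\|u\|_{1+s}^2+\|u\|_{2+s}^2\le CL^2\|u\|_2^2+C\|f\|_s^2.$$

Multiplying by $t$ and integrating gives $\int_0^Tt\|u\|_{2+s}^2dt\le CL^4$. Now $\|\nabla u\|_{L^\infty}\le C\|u\|_2^{3/4}\|u\|_{2+s}^{1/4}$, so Hölder's inequality gives

$$\int_0^T\|\nabla u\|_{L^\infty}dt\le C\Big(\int_0^T\|u\|_2^2\Big)^{3/8}\Big(\int_0^Tt\|u\|_{2+s}^2\Big)^{1/8}\Big(\int_0^Tt^{-1/4}\Big)^{1/2}\le CL^{5/4}.\tag{5.11}$$

Let $v$ be the solution with data $(v_0,\tilde f)$ in the same ball, at distance $D$ from $(u_0,f)$. The difference $w=u-v$ solves

$$\frac{dw}{dt}+Aw+B(v,w)+B(w,u)=f-\tilde f.$$

The energy estimate and (5.11) give $\int_0^T\|w\|_1^2dt\le e^{CL^{5/4}}D^2$. By the inequalities of Ladyzhenskaya and Agmon, $\|B(v,w)+B(w,u)\|\le CL\|w\|_1^{1/2}\|w\|_2^{1/2}$. Hence

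$$\frac d{dt}\|w\|_1^2+\|w\|_2^2\le CL^4\|w\|_1^2+C\|f-\tilde f\|^2.$$

Integrating, and inserting the preceding bound on the right, we obtain

$$\sup_t\|w\|_1^2+\int_0^T\|w\|_2^2\,dt\le e^{CL^{5/4}}D^2.$$

Each drifter's two trajectories differ by at most $\exp\big(\int_0^T\|\nabla u\|_{L^\infty}\big)\int_0^T\|w\|_{L^\infty}$. With (5.11), this completes the proof. $\square$

### 5.5. Long excursions: proof of lemma 3.7

We separate two drifters by a distance of order $R$, let one circle a periodic copy of the other, and bring them back. The control $h$ acts through the forcing only. Constants in $O(\cdot)$ are independent of $R$, $\delta$, $\xi$ and $y$, and $\delta$ is small. Write $\xi=(\xi_0,\xi_1)$ and $\ell=t_1/5$. Fix $a^*\in\mathcal C$ whose heights $c_1,\dots,c_J$ are distinct points of $(0,\pi/2)$.

*Step 1: a fast, stable shear.* Let $u^*=(\sin x_2,0)\in\mathcal P_1$. Let $\vartheta(t)$ be the multiple of $t^2(\ell-t)^2$ with $\int_0^\ell\vartheta=1$. Consider a time interval of length $\ell$, relabelled $[0,\ell]$. Suppose that initially $\|u\|_1=O(\delta)$ and the drifters have heights $c_j+O(\delta)$. For $m\in\mathbb R$, apply the forcing $\xi_1+h$, where

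$$h=m(\dot\vartheta+\vartheta)u^*+m\vartheta p,\qquad p\in\mathcal P_1,\quad\|p\|\le1.$$

We claim that $p$ can be chosen so that, uniformly in $m$:

* $\|u(\ell)\|_1=O(\delta)$;
* the heights remain $c_j+O(\delta)$;
* drifter $j$ moves horizontally by $m\sin c_j+O(\delta(1+|m|))$.

Write $u=u^\flat+w$, where $u^\flat=\Pi u$ is the orthogonal projection onto $\mathcal P_1$. Following [15], pair (3.1) with $(A-1)u=(A-1)w$. Both the nonlinearity and $h$ drop out:

$$\frac12\frac d{dt}\big(\|w\|_1^2-\|w\|^2\big)+\|w\|_2^2-\|w\|_1^2=(\xi_1,(A-1)w).$$

Since $A\ge2$ on the orthogonal complement of $\mathcal P_1$, we get $\sup\|w\|_1^2+\int\|w\|_2^2=O(\delta^2)$ for all $m$ and $p$.

Because $B(u^\flat,u^\flat)=0$, we have

$$\dot u^\flat=(D(t)-1)u^\flat+\Pi(\xi_1-B(w,w))+h,$$

where $D(t)=-\Pi[B(\cdot,w)+B(w,\cdot)]$ is an operator on $\mathcal P_1$ of norm $O(\delta)$. It follows that $u^\flat=m\vartheta u^*+mq+O(\delta)$, where

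$$\dot q=(D-1)q+\vartheta\,(Du^*+p),\qquad q(0)=0.\tag{5.12}$$

The value $q(\ell)$ depends continuously on $p$, and equals $p\int_0^\ell e^{t-\ell}\vartheta\,dt+O(\delta)$. By Brouwer's theorem some $p=O(\delta)$ gives $q(\ell)=0$. For this choice $\|u(\ell)\|_1=O(\delta)$.

Integrating (5.12) from the nearer endpoint gives $\|q(t)\|\le C\delta\min\{t,\ell-t\}^3$, and then $\|\dot q\|\le C\delta\vartheta$. So $e=q/\vartheta$ satisfies $\|e\|+\|\dot e\|=O(\delta)$ on $(0,\ell)$, and

$$u=m\vartheta\,(u^*+e)+\tilde w,\qquad\int_0^\ell\|\tilde w\|_{L^\infty}dt=O(\delta).$$

Let $\psi^*=-\cos x_2+O(\delta)$ be the mean-zero stream function of $u^*+e$. The fast part of $u$ is tangent to its level sets. Along a trajectory, therefore,

$$\frac d{dt}\psi^*(z_j(t),t)=\partial_t\psi^*+\tilde w\cdot\nabla\psi^*,$$

and the right-hand side is $O(\delta)$ in $L^1(0,\ell)$. Since $\sin c_j\ne0$, continuity shows that the height stays within $O(\delta)$ of $c_j$. Integrating the horizontal velocity proves the claim.

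*Step 2: the itinerary.* Any horizontal slide is produced exactly by a shear flow $(\vartheta_0(t)g(x_2),0)$. Here $\vartheta_0$ is a smooth pulse, and $g$ is a trigonometric polynomial of mean zero taking suitable values at the drifters' heights. The required forcing is $\partial_t+A$ applied to this flow. Vertical slides are produced in the same way.

Divide $[0,t_1]$ into five intervals of length $\ell$, and use the following controls in turn.

1. The forcing of a fixed concatenation of slides from $a$ to $a^*$.
2. The control of step 1, with $m=4R/|\sin c_1-\sin c_2|$.
3. The forcing of the shear $(\vartheta_0(t)\sum_jd_jg_j(x_2),0)$, where $\int\vartheta_0=1$ and $g_j(c_i)=\delta_{ij}$. Choose $d_j\in[0,2\pi)$ so that adding it to the current first coordinate of $z_j$ gives that of $a_j^*$ modulo $2\pi$.
4. The forcing of a fixed loop of slides at $a^*$ along which $\zeta$ winds once about $0$.
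5. The control of step 1, with $-m$ in place of $m$.

The paths in stages 1 and 4 exist by lemma 4.1. No control is used after $t_1$. The total control lies in a fixed finite-dimensional subspace $E_0$ of some $H^1(0,T;\mathcal P_M)$, and its norm is at most $C_1R$ for $R\ge1$.

In stages 1, 3 and 4, and after $t_1$, the reference flows start from rest and are bounded independently of $R$. By lemma 3.2, the actual flow and trajectories stay within $O(\delta)$ of the reference ones. Together with step 1, this shows inductively that each stage ends with $\|u\|_1=O(\delta)$ and heights $c_j+O(\delta)$.

The displacements in stages 2 and 5 cancel up to $O(\delta R)$. Therefore

$$|y-\mathcal G(\xi+h)|\le|y|+O(1+\delta R)\le R/4,$$

provided that $\delta$ is fixed small enough and $R$ is then large.

During stage 4, $\zeta$ follows within $O(\delta)$ the fixed loop translated by some $n\in2\pi\mathbb Z\times\{0\}$, where $|n|=4R+O(1+\delta R)>2R$. The rest of the closed curve lies in the union of two convex sets. One is a thin horizontal strip about the height $c_1-c_2$, and the other is a disc about the origin of radius $O(1+\delta R)$. Both contain $a_1^*-a_2^*$ and neither contains $n$. Their union is thus star-shaped and avoids $n$. It follows that $\kappa_n=1$, so $\xi+h\in O_R$. $\square$

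## 6. Conclusions

The paper has two main findings, both for two or more drifters whose positions are recorded in the plane.

(A) With a known forcing on finitely many modes, the Navier–Stokes equations place no restriction on the braid that the drifters trace before they are first observed. This remains true when all observed positions are required to equal those of a given smooth flow, and the later velocity field is required to be arbitrarily close to that flow (theorem 3.5).

(B) Braids create wells of unbounded depth in the Bayesian problem. Without model error, they produce arbitrarily many local minimizers as $\sigma\to0$ and, for $\alpha>2$, a Poincaré constant eventually exceeding every $e^{C/\sigma^2}$ (theorem 3.6). With model error, they produce infinitely many local minimizers at each sufficiently small fixed $\sigma$ and, for $\alpha>2$, destroy the Poincaré inequality (theorem 3.8).

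The deep wells may carry very little posterior mass, so these results do not preclude accurate estimation from a good initial guess. Nor do they bound the spectral gap of samplers that take finite steps, since such samplers can jump over a thin barrier.

Three questions remain open. First, our jets require very rapidly increasing frequencies, so theorem 3.6 gives no useful rate, and we do not know whether theorem 3.8 holds without model error. Second, lemma 5.1 relies on analyticity along the jet, and does not cover known forcings of finite smoothness. Third, we do not know whether the initial condition alone can prescribe the braids on all $K$ observation intervals independently.
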